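\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1:}\ }{\hfill$\square$\par}

\begin{document}

\title{A One-Comparison Proof of Stability for Contraction-Aware Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control contraction metric (CCM) defines a tracking error $C$ that some feedback policy reduces at a fixed exponential rate. Cho, Tsukamoto, and Tran showed that an optimal policy for the reward $1/(1+C)$ drives this error to zero, whatever the discount factor. However, their proof and the standard alternatives must first transfer the contraction rate to a saturated cost and then turn the optimal value into a Lyapunov function. We give a one-paragraph proof that needs neither step. It compares the optimal policy with the contracting policy once, at the last time the error lay within the contraction envelope, and cancels the terms that lie above the envelope. The proof uses no lemmas, continuity, or compactness. It also shows that the optimal policy inherits the original contraction rate for every discount factor and every initial error. We recover the overshoot-free exponential bound of Cho et al.\ as well, with the same threshold on the discount factor.
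\end{abstract}

\section{Introduction}\label{sec:intro}

A path-tracking policy is useful only if its tracking error dies out, and maximizing a discounted reward does not in general ensure this \cite{gaitsgory2015,postoyan2017}. Contraction theory \cite{lohmiller1998} and control contraction metrics (CCMs) \cite{manchester2017} supply policies that do have this property, together with a metric in which their error decays exponentially. It is therefore natural to use that metric in the reward for reinforcement learning (RL).

Cho et al.\ \cite{cho2025} do so in their contraction-aware RL algorithm, which uses the reward $1/(1+C)$ for the squared metric error $C$. Their main theorem \cite[Thm.~1]{cho2025} states that, if a contracting policy exists, then $C\to0$ under a deterministic optimal policy for every discount factor in $(0,1)$. The proof uses three lemmas and the Bellman equation to show that the optimal cost decreases, and then identifies its limit by contradiction.

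Olkin et al.\ \cite{olkin2026} give a shorter version of this Lyapunov argument for a closely related problem. However, it needs a cost that some policy contracts by a uniform factor. The cost here is $C/(1+C)$, which saturates, so one must first bound the error and derive a second, slower rate on the bounded range.

In this paper, we work with the error sequence itself. The idea is to look back to the last time at which the optimal trajectory met the error bound guaranteed by the contracting policy. Switching policies at that time would have kept the bound forever. The optimal policy has done worse than the bound since then, so it must do at least as well as the bound on what remains. Saturation causes no difficulty, because the argument only asks which of two errors is larger.

\subsection{Contributions}
\begin{enumerate}
\item We prove \cite[Thm.~1]{cho2025} in full, directly from the definitions, with one comparison and one geometric series.
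\item The same proof gives an explicit global estimate at the original contraction rate. We show that its constant is best possible under our hypotheses.
\item We give a short proof of \cite[Thm.~2]{cho2025}, which excludes overshoot for small discount factors.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the main theorem and compares its proofs. Section~\ref{sec:further} treats overshoot and sharpness, and Section~\ref{sec:conclusions} discusses limitations. Complete proofs are in the Appendix.

\subsection{Notation}
Table~\ref{tab:notation} lists the recurring symbols. The cost written $\tilde C$ in \cite{cho2025} is our $h(C)$.

\begin{table}[t]
\centering
\caption{Recurring symbols.}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
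\midrule
$C(s)=\|\delta x\|_M^2$ & Squared tracking error in state $s$\\
$h(a)=a/(1+a)$ & Reward lost at error $a$\\
$\gamma\in(0,1)$ & Discount factor\\
$\pi_c,\ \pi^\star$ & Contracting policy and optimal policy\\
$q=e^{-2\lambda\Delta t}$ & Contraction factor of $\pi_c$ per step\\
$s_k,\ C_k=C(s_k)$ & State and error at step $k$ under $\pi^\star$\\
$b_k=q^kC_0$ & Contraction envelope\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

\subsection{Stability of Discounted Optimal Control}
Gaitsgory et al.\ \cite{gaitsgory2015} give a condition under which discounted optimal controls are stabilizing in continuous time. Postoyan et al.\ \cite{postoyan2017} treat discrete time under controllability and detectability assumptions, and Moldenhauer et al.\ \cite{moldenhauer2026} allow a mismatch between plant and model. These works build a Lyapunov function from the optimal value. They allow costs that depend on the control, which we do not, but they generally require sufficiently weak discounting.

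\subsection{Rewards Built from Stability Certificates}
Westenbroek et al.\ \cite{westenbroek2022} reshape the cost with a control Lyapunov function (CLF) so that smaller discount factors give stabilizing policies. Apart from \cite{cho2025}, the closest work is that of Olkin et al.\ \cite{olkin2026}. For a cost consisting of a CLF and a penalty on its insufficient decrease, their Theorem~2 gives exponential stability for every discount factor. Our estimate \eqref{eq:main} has the same form and constant as theirs. For a saturated reward with further penalty terms, their Theorem~3 compares the cost with a linear one on a sublevel set. However, that result is local, has a slower rate, and imposes a condition on the parameters.

The two devices in our proof are classical. Testing an optimal policy against a known stabilizing one is standard, and is done in \cite{cho2025,olkin2026}. Going back to the last time at which a function lay below a barrier is familiar from proofs of the comparison lemma for differential inequalities \cite{khalil2002}. Our contribution is to observe that together they prove the theorem. We are not aware of an earlier proof along these lines.

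\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamical System}
The setting of \cite{cho2025} is a system $\dot x=f(x)+B(x)u$ that tracks a reference $x^*$ and is sampled at times $t_k=t_0+k\Delta t$. The RL state $s\in\mathcal S$ records $x$ and the reference data. As in the stability analysis of \cite{cho2025}, transitions are deterministic. A deterministic policy $\pi$ and a state $s$ thus generate a trajectory $s^\pi_0=s,\,s^\pi_1,\,s^\pi_2,\dots$ in $\mathcal S$.

\subsection{Contraction Metrics and Tracking Error}
Given a CCM $M$, the error $C(s)=\|\delta x\|_M^2$ is the squared Riemannian distance between $x$ and $x^*$. Following the analysis in \cite{cho2025}, we use this same quantity in the reward and in the contraction hypothesis. Our proofs apply to any set $\mathcal S$ and any function $C:\mathcal S\to[0,\infty)$.

\subsection{Reinforcement Learning}
The reward and the return are
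\begin{gather}
R(s)=\frac{1}{1+C(s)}=1-h(C(s)),\\
V^\pi(s)=\sum_{j\ge0}\gamma^jR(s_j^\pi),
\end{gather}
where $h(a)=a/(1+a)$. The function $h$ is strictly increasing on $[0,\infty)$, and $0\le h(a)\le\min(a,1)$. In particular, all discounted sums below converge.

Let $\pi^\star$ be a deterministic stationary optimal policy, and let $s_0,s_1,\dots$ be one of its trajectories. The only consequence of optimality that we use is
\begin{equation}\label{eq:opt}
V^{\pi^\star}(s_\ell)\ge V^{\pi_c}(s_\ell)\qquad(\ell\ge0),
\end{equation}
where $\pi_c$ is the contracting policy introduced below.

Optimality is used in this same statewise sense in the proofs of \cite{cho2025}, although it is introduced there through an average over initial states. The distinction does not affect our argument. Indeed, \eqref{eq:opt} holds as soon as $\pi^\star$ attains the largest possible return from the single state $s_0$, since otherwise switching to $\pi_c$ at step $\ell$ would increase that return. A policy that attains it from almost every initial state therefore satisfies our conclusions from almost every initial state.

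\section{Main Result: Stability from One Comparison}\label{sec:main}

Our only hypothesis is the decay inequality in \cite[Assumption~1]{cho2025}.

\begin{assumption}\label{ass:contract}
There are a deterministic policy $\pi_c$ and a rate $\lambda>0$ such that, with $q=e^{-2\lambda\Delta t}$,
\begin{equation}
C(s_j^{\pi_c})\le q^jC(s)\qquad(s\in\mathcal S,\ j\ge0).
\end{equation}
\end{assumption}

\subsection{Stability of an Optimal Policy}

\begin{theorem}\label{thm:main}
\emph{(Incremental Asymptotic Stability with a Rate).}
Under Assumption~\ref{ass:contract}, for every $\gamma\in(0,1)$ and every initial state, the errors $C_k=\|\delta x(t_k)\|_M^2$ under $\pi^\star$ satisfy
\begin{equation}\label{eq:main}
\frac{C_k}{1+C_k}\le\frac{q^kC_0}{1-\gamma q}\qquad(k\ge0).
\end{equation}
In particular, $\lim_{k\to\infty}\|\delta x(t_k)\|_M^2=0$.
\end{theorem}

The last assertion is \cite[Thm.~1]{cho2025}. To interpret \eqref{eq:main}, note that once its right-hand side is at most $1/2$, we have $C_k\le1$ and hence
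\begin{equation}
C_k\le\frac{2}{1-\gamma q}\,e^{-2\lambda k\Delta t}\,C_0.
\end{equation}
This holds for all large $k$ from any initial state. It holds for all $k$ when $C_0\le(1-\gamma q)/2$, which gives stability in the sense of Lyapunov. Thus a large discount factor may permit overshoot, but it does not reduce the guaranteed exponential rate.

\subsection{Comparison with the Lyapunov Argument}
The shortest alternative proof we know combines the rate conversion of \cite{cho2025} with the argument of \cite[Thm.~2]{olkin2026}. It has four steps:
\begin{enumerate}
\item Bound the error along the trajectory by a constant $c$.
\item Show that, on this range, $\pi_c$ contracts $h(C)$ by a factor $\tilde q<1$ that depends on $c$.
\item Deduce that the optimal cost $W=(1-\gamma)^{-1}-V^{\pi^\star}$ lies between $h(C)$ and $h(C)/(1-\gamma\tilde q)$.
\item Use the Bellman equation to get $W(s_{k+1})\le\tilde q\,W(s_k)$, and iterate.
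\end{enumerate}
The first step is needed because $h(qa)/h(a)\to1$ as $a\to\infty$, so Assumption~\ref{ass:contract} alone supplies no uniform $\tilde q<1$. In \cite{cho2025}, the compact state set provides the bound. The conversion can also lose most of the rate: $q=0.9$ and $c=100$ give $\tilde q\approx0.999$ in \eqref{eq:qtilde} below.

Our proof has no a priori bound, no second rate, and no Lyapunov function or recursion. It applies \eqref{eq:opt} at one index, deletes finitely many terms, and sums a geometric series. It also makes no use of the formula for $h$. For example, it applies unchanged to the reward $e^{-C}$, with $1-e^{-C_k}$ on the left of \eqref{eq:main}.

\section{Further Results: Overshoot and Sharpness}\label{sec:further}

\subsection{Exponential Stability without Overshoot}
The second theorem of \cite{cho2025} is stated in terms of a rate $\tilde\lambda>0$ at which $\pi_c$ contracts the saturated cost. Write $\tilde q=e^{-2\tilde\lambda\Delta t}$. For a level $c\in(0,\infty]$, the defining property is
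\begin{equation}\label{eq:saturated}
h(C(s_j^{\pi_c}))\le\tilde q^{\,j}h(C(s))\qquad(C(s)\le c,\ j\ge0).
\end{equation}

\begin{theorem}\label{thm:overshoot}
\emph{(Decay at Every Step).}
Under Assumption~\ref{ass:contract}, the following hold.
\begin{enumerate}
\item For every finite $c>0$, \eqref{eq:saturated} holds with
\begin{equation}\label{eq:qtilde}
\tilde q=1-\frac{1-q}{1+qc}\in(q,1).
\end{equation}
\item Let $c\in(0,\infty]$ and $\tilde\lambda>0$ be any pair satisfying \eqref{eq:saturated}, and let $0<\gamma<\min(e^{2\tilde\lambda\Delta t}-1,\,1)$. Then $\overline\rho=\tilde q/(1-\gamma\tilde q)$ lies in $(0,1)$, and
\begin{equation}
C_k\le\overline\rho^{\,k}C_0\qquad(C_0\le c,\ k\ge0).
\end{equation}
\end{enumerate}
\end{theorem}

Taking $c\ge\sup_{\mathcal S}C$ gives \cite[Thm.~2]{cho2025}.

\subsection{Sharpness of the Estimates}

\begin{proposition}\label{prop:sharp}
\emph{(Optimality of the Constant).}
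Fix $q,\gamma\in(0,1)$ and $k\ge1$. For each $c\in(0,1-\gamma q)$, there are a deterministic decision process satisfying Assumption~\ref{ass:contract} and an optimal trajectory with $C_0=c$, such that
\begin{equation}
\lim_{c\to0}\frac{h(C_k)}{q^kC_0}=\frac{1}{1-\gamma q}.
\end{equation}
\end{proposition}

Hence the constant in \eqref{eq:main} cannot be lowered. The case $k=1$ also shows that $C_1>C_0$ can occur whenever $\gamma>e^{2\lambda\Delta t}-1$. By \eqref{eq:qtilde}, this is the limit of the threshold in Theorem~\ref{thm:overshoot} as $c\to0$. The examples are abstract decision processes, and we do not claim that they arise from control-affine systems.

\section{Conclusions}\label{sec:conclusions}
The stability theorem for contraction-aware RL follows from one comparison with the contracting policy, made at the last time the error lay within the contraction envelope. This choice removes the rate conversion and the Lyapunov analysis, and it yields the original contraction rate from every initial state.

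As with the stability theorems of \cite{cho2025}, our results concern exactly optimal policies and deterministic dynamics. We do not address the separate result of \cite{cho2025} on model error. A natural next step is to extend the comparison to rewards that penalize the control, or to random transitions, where the last time within the envelope need not be a stopping time.

\appendices
\section{Omitted Proofs}

\begin{proofof}{Theorem~\ref{thm:main}}
The case $k=0$ follows from $h(C_0)\le C_0$, so fix $k\ge1$. Put $b_j=q^jC_0$, and let $\ell$ be the largest index less than $k$ with $C_\ell\le b_\ell$. It exists because $C_0=b_0$. If $\pi_c$ takes over at $s_\ell$, its error at each step $j>\ell$ is at most $q^{j-\ell}C_\ell\le b_j$. The two policies earn the same reward at step $\ell$, and $R=1-h(C)$, so \eqref{eq:opt} gives
\begin{equation}
\sum_{j>\ell}\gamma^jh(C_j)\le\sum_{j>\ell}\gamma^jh(b_j).
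\end{equation}
For $\ell<j<k$, the choice of $\ell$ gives $h(C_j)\ge h(b_j)$, so deleting these terms from both sides preserves the inequality. Since $0\le h(a)\le a$, we obtain
\begin{equation}
\gamma^kh(C_k)\le\sum_{j\ge k}\gamma^jh(C_j)\le\sum_{j\ge k}\gamma^jb_j=\frac{\gamma^kq^kC_0}{1-\gamma q}.
\end{equation}
This is \eqref{eq:main}. Hence $h(C_k)\to0$, and $C_k=h(C_k)/(1-h(C_k))\to0$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:overshoot}}
For the first part, let $0\le a\le c$. Then
\begin{equation}
h(qa)=\Bigl(1-\frac{1-q}{1+qa}\Bigr)h(a)\le\tilde q\,h(a).
\end{equation}
Iterating gives $h(q^ja)\le\tilde q^{\,j}h(a)$. Taking $a=C(s)$ and using Assumption~\ref{ass:contract} proves \eqref{eq:saturated}.

For the second part, $\gamma<1/\tilde q-1$ is equivalent to $\overline\rho<1$. Suppose that $C_k\le c$. Apply \eqref{eq:opt} at $s_k$, cancel the common first reward, and use \eqref{eq:saturated}:
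\begin{equation}
\begin{aligned}
\gamma h(C_{k+1})&\le\sum_{j\ge1}\gamma^jh(C_{k+j})\\
&\le\sum_{j\ge1}(\gamma\tilde q)^jh(C_k)=\gamma\overline\rho\,h(C_k).
\end{aligned}
\end{equation}
Since $h$ is strictly increasing, $C_{k+1}\le C_k\le c$. We return from $h(C)$ to $C$ as in \cite{cho2025}:
\begin{equation}
\begin{aligned}
C_{k+1}&=(1+C_{k+1})\,h(C_{k+1})\\
&\le(1+C_k)\,\overline\rho\,h(C_k)=\overline\rho\,C_k.
\end{aligned}
\end{equation}
Induction on $k$ completes the proof.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:sharp}}
Let $\beta=\sum_{j\ge0}\gamma^jh(q^{k+j}c)$. Since $a/(1+c)\le h(a)\le a$ for $0\le a\le c$,
\begin{equation}\label{eq:beta}
\frac{q^kc}{(1+c)(1-\gamma q)}\le\beta\le\frac{q^kc}{1-\gamma q}<1.
\end{equation}
Take states $y,z,w_0,w_1,\dots$ with $C(w_j)=q^jc$, $C(y)=\beta/(1-\beta)$, and $C(z)=0$. Let $\pi_c$ make the moves $w_j\to w_{j+1}$, $y\to z$, and $z\to z$. Then Assumption~\ref{ass:contract} holds. Allow exactly one other move, $w_{k-1}\to y$.

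The only decision is at $w_{k-1}$. With either choice, the discounted reward lost after that state is $\gamma\beta$, because $h(C(y))=\beta$. The policy that moves to $y$ is therefore optimal. Its trajectory from $w_0$ has $C_0=c$ and $h(C_k)=\beta$, and \eqref{eq:beta} gives the limit.
\end{proofof}

\begin{thebibliography}{9}

\bibitem{gaitsgory2015}
V.~Gaitsgory, L.~Gr\"une, and N.~Thatcher, ``Stabilization with discounted optimal control,'' \emph{Systems \& Control Letters}, vol.~82, pp.~91--98, 2015.

\bibitem{postoyan2017}
R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz, ``Stability analysis of discrete-time infinite-horizon optimal control with discounted cost,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp.~2736--2749, 2017.

\bibitem{lohmiller1998}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

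\bibitem{manchester2017}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp.~3046--3053, 2017.

\bibitem{cho2025}
M.~Cho, H.~Tsukamoto, and H.~T. Tran, ``Contraction-aware reinforcement learning for nonlinear control with statistical robustness,'' arXiv:2506.15700, 2025; revised version accepted by \emph{IEEE Trans. Robotics}.

\bibitem{olkin2026}
Z.~Olkin, W.~D. Compton, and A.~D. Ames, ``Stability of control Lyapunov function guided reinforcement learning,'' arXiv:2605.01978, 2026.

\bibitem{moldenhauer2026}
R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality,'' arXiv:2604.08521, 2026.

\bibitem{westenbroek2022}
T.~Westenbroek, F.~Casta\~neda, A.~Agrawal, S.~Sastry, and K.~Sreenath, ``Lyapunov design for robust and efficient robotic reinforcement learning,'' arXiv:2208.06721, 2022.

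\bibitem{khalil2002}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
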